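# Matrix Correction of a Pair of Dual Linear Programs: the Square Root of the Data Error Is Optimal in Polynomial Time Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the normalized data of a pair of dual linear programs with an $m\times n$ matrix lie at Euclidean distance less than $\mu<1/(4(m+n))$ from the data of a solvable pair. We find in polynomial time a correction of norm at most $9(m+n)\sqrt\mu$ that makes the pair solvable. Unless P = NP, the exponent $1/2$ cannot be increased, whatever polynomial in $m+n$ is allowed as a factor, and the minimal correction cannot be approximated within $2^{L^{1-\varepsilon}}$, where $L$ is the input length. These statements hold whether or not the right-hand side and the objective may be corrected together with the matrix. If they may, and the nearby pair has solutions of size at most $r$, quadratic regularization gives a correction of norm at most $\sqrt2\,r\mu$. Unless P = NP, this is optimal up to an absolute constant for every large fixed $r$. The exponent $1/2$ also cannot be increased when the error comes from fixed-point rounding (unless P = NP) or from Gaussian noise (unless NP = RP).

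**Keywords:** dual linear programs, improper problems, matrix correction, Euclidean norm, regularization, backward error, hardness of approximation.

## 1 Introduction

A triple $d=(A,b,c)$ with $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $c\in\mathbb R^n$ defines the dual linear programs

$$L(d):\ Ax=b,\ x\ge0,\ c^{\mathrm T}x\to\max,\qquad L^*(d):\ A^{\mathrm T}u\ge c,\ b^{\mathrm T}u\to\min .$$

Put $\nu=m+n$. We write $\|\cdot\|$ for the Euclidean norm of the entries of a vector, a matrix or a triple, $\|A\|_2$ for the spectral norm, and $\mathbf 1$ for a vector of ones. A triple is *normalized* if $\|A\|_2,\|b\|,\|c\|\le1$. Dividing all data by a common positive factor achieves this without changing the solutions. Running times refer to rational inputs written in binary.

We use linear programming duality in the following form.

**Theorem 1.** *Both programs are solvable if and only if both are feasible. Feasible vectors $x,u$ are optimal if and only if $x^{\mathrm T}s=0$, where $s=A^{\mathrm T}u-c$. In that case $c^{\mathrm T}x=b^{\mathrm T}u$.*

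Following [1], we call such a triple *proper*. The *size* of an optimal pair $(x,u)$ is $(1+\|x\|^2+\|u\|^2)^{1/2}$.

Errors in the data can make a proper triple improper. Erokhin, Krasnikov, Volkov and Khvostov [2] formulate two problems for this situation. For $t=(t_b,t_c)\in\{0,1\}^2$, call a correction $h=(H,h_b,h_c)$ *admissible* if $h_b=0$ when $t_b=0$ and $h_c=0$ when $t_c=0$. The first problem is minimal correction:

$$\rho_t(d)=\inf\{\|h\|:\ h\text{ is admissible},\ d+h\text{ is proper}\}.\tag{1}$$

The second is regularization in Tikhonov's sense: among the optimal pairs of all triples within given error bounds of $d$, find one of least size.

Tikhonov [3] found the least matrix that makes a prescribed vector solve a linear system. Vatolin [4] and Gorelik [5] studied Euclidean correction of inconsistent linear programs.

Erokhin [6] extended Tikhonov's formula to a pair of dual systems. Papers [2, 7] derive from it the least correction, for all four values of $t$, when the optimal vectors $x,u$ are prescribed. The choice of these vectors is left open. Papers [8, 9] give sufficient conditions for the solvability of correction problems and of the corrected programs.

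For one program taken alone, the least correction restoring feasibility is a distance to ill-posedness in the sense of Renegar [10]. Such distances can be estimated by linear programming up to a factor polynomial in $\nu$; compare [11] and Remark 1 below. Distances to solvability and to unsolvability were studied geometrically by Cánovas, López, Parra and Toledo [12].

Among complexity results, [13] proves that the related cone-constrained singular values are NP-hard to compute exactly. Paper [14] proves that it is NP-hard to decide whether an interval linear program, with a separate interval for each coefficient, has a solvable realization. Neither gives an inapproximability bound for (1). The cost of solving linear *equations* to a given backward error has recently been studied in [15].

The present paper determines how accurately a pair can be corrected in polynomial time. Suppose that all data may be corrected and that a proper triple with an optimal pair of size at most $r$ lies at a small distance less than $\mu$ from a normalized $d$. Theorems 2 and 3 give a correction of norm at most

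$$\min\{\sqrt2\,r\mu,\ 9\nu\sqrt\mu\}.$$

Theorem 4 shows, for $r$ above an absolute constant, that it is NP-hard to guarantee

$$c_0\min\{r\mu,\ \nu^{-1/4}\sqrt\mu\},$$

where $c_0>0$ is absolute. The bounds agree up to a constant when $r^2\mu\le\nu^{-1/2}$, and up to a polynomial in $\nu$ otherwise. We do not determine the best such polynomial.

Thus correcting a pair is much harder than correcting either of its members. One consequence concerns a polynomial-time solver that sees a solvable program only to $l$ binary places and must return a solution. Unless P = NP, it can guarantee only about $l/2$ places of backward accuracy (Corollary 2).

## 2 Matrix correction with prescribed complementary vectors

We need one tool from the earlier work. It combines Theorem 2 of [2], originally proved in [6], with Theorem 1.

**Lemma 1** [2, 6]. *Let $x,s\ge0$, $x\ne0$, $u\neq0$, $x^{\mathrm T}s=0$ and $c^{\mathrm T}x=b^{\mathrm T}u$. Put $q=b-Ax$, $p=c+s-A^{\mathrm T}u$ and*

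$$H=\frac{qx^{\mathrm T}}{\|x\|^2}+\frac{up^{\mathrm T}}{\|u\|^2}-\frac{(u^{\mathrm T}q)\,ux^{\mathrm T}}{\|x\|^2\|u\|^2}.$$

*Then $(x,u)$ is an optimal pair of $(A+H,b,c)$, and*

$$\|H\|^2\le\frac{\|q\|^2}{\|x\|^2}+\frac{\|p\|^2}{\|u\|^2}.\tag{2}$$

**Proof.** The hypotheses give $u^{\mathrm T}q=p^{\mathrm T}x$. Hence $Hx=q$ and $H^{\mathrm T}u=p$, and Theorem 1 applies. Expanding $\|H\|^2$ gives the right side of (2) minus $(u^{\mathrm T}q)^2/(\|x\|^2\|u\|^2)$. ∎

Without the exact condition $x^{\mathrm T}s=0$, small residuals and equal objective values do not yield a comparably small correction.

**Example 1.** Let $0<\delta<1$ and

$$A=(0\ \ \delta\ \ 1),\quad b=-1,\quad c=(\delta,-1,0)^{\mathrm T},\quad x=(\delta^{-2},2\delta^{-1},0)^{\mathrm T},\quad u=\delta^{-1}.$$

Then $c^{\mathrm T}x=bu$. The primal residual is at most $3\delta^2\|x\|$, and the dual constraints are violated by $\delta^2|u|$.

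Yet no correction of norm at most $\delta/2$ makes the triple proper. After such a correction, primal feasibility forces the first entry of the matrix to be negative. The first dual constraint then gives $u\le-1$, which violates the third.

Lemma 1 with $s=(0,0,\delta^{-1})^{\mathrm T}$ gives $H=(\delta^2\ \ {-2\delta}\ \ 0)$. So $\rho_t(d)$ has order $\delta$, the square root of the relative residuals.

## 3 Correction of a pair with solutions of bounded size

**Problem $R_\mu$.** The input is a rational triple $d$ and a rational $\mu>0$. Some proper triple within distance $\mu$ of $d$ is known to have an optimal pair of size at most $r$. Find a proper triple close to $d$ and an optimal pair of it.

The following method is the classical quadratic regularization of both programs (see, for example, [16]). We record its guarantee because Section 5 shows that it is optimal.

**Theorem 2.** *In Problem $R_\mu$ one can find in polynomial time, without knowing $r$, a proper triple within distance $\sqrt2\,r\mu$ of $d$ and an optimal pair of it of size at most $\sqrt2\,r$.*

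**Proof.** Let $x$ maximize

$$c^{\mathrm T}x-\frac\mu2\|x\|^2-\frac1{2\mu}\|Ax-b\|^2$$

over $x\ge0$. This convex quadratic program can be solved exactly in polynomial time [17]. Put $u=(Ax-b)/\mu$ and $z=(x,u)$. The optimality conditions are

$$s:=A^{\mathrm T}u-c+\mu x\ge0,\qquad x^{\mathrm T}s=0.$$

So $z$ is an optimal pair of $(A,\ b+\mu u,\ c-\mu x)$, a triple at distance $\mu\|z\|$ from $d$.

Let $d+(H,h_b,h_c)$ be the promised triple, with optimal pair $z^*=(x^*,u^*)$ and slack $s^*$. Put $e=(H^{\mathrm T}u^*-h_c,\ h_b-Hx^*)$. Then $\|e\|\le\|H\|\|z^*\|+\|(h_b,h_c)\|\le\mu r$, and

$$0\ge(x-x^*)^{\mathrm T}(s-s^*)=(z-z^*)^{\mathrm T}(\mu z-e).$$

Therefore

$$\|z\|^2+\|z-z^*\|^2-\|z^*\|^2=2(z-z^*)^{\mathrm T}z\le2r\|z-z^*\|\le r^2+\|z-z^*\|^2 .$$

This gives $1+\|z\|^2\le2r^2$. ∎

**Example 2.** For the triple of Example 1 and any $\mu$, the method returns $x=(\delta/\mu,0,0)^{\mathrm T}$ and $u=1/\mu$. Its correction has norm $\sqrt{1+\delta^2}$, while the minimal one has order $\delta$. Large solutions therefore need another method.

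## 4 Correction of a pair with solutions of arbitrary size

**Problem $C_\mu(t)$.** The input is a normalized rational triple $d$ and a rational $\mu$ with $\rho_t(d)<\mu<1/(4\nu)$. Find an admissible correction of small norm that makes $d$ proper.

**Theorem 3.** *For each $t\in\{0,1\}^2$, Problem $C_\mu(t)$ can be solved in polynomial time with a correction of norm at most $9\nu\sqrt\mu$.*

**Proof.** Put $\kappa=\nu\mu<1/4$. For unknowns $x,s\in\mathbb R^n$, $u\in\mathbb R^m$ and $\ell\in\mathbb R$, write

$$\alpha=\max\{t_b,x_1,\dots,x_n\},\qquad\beta=\max\{t_c,\pm u_1,\dots,\pm u_m\},$$

and consider the conditions

$$x\ge0,\quad s\ge0,\quad\|b-Ax\|_1\le\kappa\alpha,\quad\|c+s-A^{\mathrm T}u\|_1\le\kappa\beta,\tag{3}$$

$$|c^{\mathrm T}x-\ell|\le t_c\kappa\alpha,\qquad|b^{\mathrm T}u-\ell|\le t_b\kappa\beta.\tag{4}$$

Choose a term in each maximum and require it to be the largest. Then (3), (4) become a linear feasibility problem of polynomial size. If neither chosen term is the constant one, also choose indices $j_-,j_+$ and require

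$$s_{j_-}=s_{j_+}=0,\qquad x_j=0\ \text{ unless }\ c_{j_-}\le c_j\le c_{j_+}.\tag{5}$$

There are $O(mn^3)$ such problems.

At least one is feasible. Take an admissible $h$ with $\|h\|<\mu$ and $d+h$ proper. Let $x,u,s,\ell$ be an optimal pair, its slack and the optimal value for $d+h$. Then

$$\|b-Ax\|_1=\|Hx-h_b\|_1\le\sqrt m\,\mu\sqrt{\|x\|^2+t_b}\le\kappa\alpha .$$

The dual inequality in (3) follows in the same way. Conditions (4) follow from $\ell-c^{\mathrm T}x=h_c^{\mathrm T}x$ and $\ell-b^{\mathrm T}u=h_b^{\mathrm T}u$. If neither constant term attains its maximum, then $x\ne0$. In that case (5) holds with $j_-$ and $j_+$ minimizing and maximizing $c_j$ over the support of $x$.

The algorithm solves all these problems and takes any solution $x,u,s,\ell$ that it finds.

*Case 1: $\alpha=t_b$.* Put $p=c+s-A^{\mathrm T}u$ and

$$H=\frac{up^{\mathrm T}}{\|u\|^2+t_c},\qquad h_c=-\frac{t_c\,p}{\|u\|^2+t_c},\qquad h_b=(A+H)x-b.$$

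If the denominator vanishes, then $\beta=0$ and $p=0$, and we take $H=0$, $h_c=0$. The vectors $x$ and $u$ are feasible for the corrected triple, so it is proper.

We have $\|(H,h_c)\|\le\kappa$ and $\|h_b\|\le(1+\sqrt n)\kappa\alpha$. In particular $h_b=0$ if $t_b=0$. The total norm is at most $(2+\sqrt n)\kappa\le2\nu\sqrt\mu$.

*Case 2: $\alpha>t_b$ and $\beta=t_c$.* Put $q=b-Ax$ and

$$H=\frac{qx^{\mathrm T}}{\|x\|^2+t_b},\qquad h_b=-\frac{t_b\,q}{\|x\|^2+t_b},\qquad h_c=(A+H)^{\mathrm T}u-c-s.$$

The argument of Case 1 applies with the two programs interchanged.

*Case 3: $\alpha>t_b$ and $\beta>t_c$.* Now $\alpha=\|x\|_\infty>0$, $\beta=\|u\|_\infty>0$, and (5) holds. By (3) and (4),

$$x^{\mathrm T}s=x^{\mathrm T}(c+s-A^{\mathrm T}u)+u^{\mathrm T}(Ax-b)+(b^{\mathrm T}u-c^{\mathrm T}x)\le4\kappa\alpha\beta .$$

Hence the vector with entries $e_j=\min\{x_j/\alpha,\ s_j/\beta\}$ satisfies $\|e\|\le2\sqrt\kappa<1$. Let $J=\{j:x_j/\alpha<s_j/\beta\}$. This set contains neither $j_-$ nor $j_+$, and no index with $x_j=\alpha$.

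Let $s'$ equal $s$ on $J$ and zero elsewhere. For each $j\in J$ with $x_j>0$, write $c_j$ as a convex combination of $c_{j_-}$ and $c_{j_+}$, which (5) permits. Move the amount $x_j$ from coordinate $j$ to coordinates $j_-$ and $j_+$ in these proportions. Call the resulting vector $x'$. Then $x',s'\ge0$ and

$$x'^{\mathrm T}s'=0,\qquad c^{\mathrm T}x'=c^{\mathrm T}x,\qquad\|x'\|\ge\alpha,$$

$$\|s'-s\|\le2\sqrt\kappa\,\beta,\qquad\|x'-x\|\le2\alpha\|e\|_1\le4\nu\sqrt\mu\,\alpha .$$

Make both objective values equal to $\ell$ by taking

$$h_b=\frac{(\ell-b^{\mathrm T}u)\,u}{\|u\|^2},\qquad h_c=\frac{(\ell-c^{\mathrm T}x')\,x'}{\|x'\|^2}.$$

By (4), $\|h_b\|\le t_b\kappa$ and $\|h_c\|\le t_c\kappa$, so these changes are admissible. Apply Lemma 1 to $x',u,s'$ and the triple $(A,b+h_b,c+h_c)$. Since $\|A\|_2\le1$, the residuals satisfy

$$\|q\|\le(2\kappa+4\nu\sqrt\mu)\alpha,\qquad\|p\|\le(2\kappa+2\sqrt\kappa)\beta .$$

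By (2), the whole correction has norm at most

$$6\kappa+2\sqrt\kappa+4\nu\sqrt\mu\le5\sqrt\kappa+4\nu\sqrt\mu\le9\nu\sqrt\mu .$$

All formulas used by the algorithm are rational. ∎

**Remark 1.** Suppose only $L(d)$ has to be made feasible, and an admissible correction of norm at most $\mu$ does this. The primal conditions in (3), with the formulas for $H,h_b$ from Case 2, give such a correction of norm at most $\nu\mu$ (none is needed if $\alpha=0$). The same holds for $L^*(d)$ alone. The square root appears only for the pair.

## 5 Hardness of correcting a pair beyond the square-root bound

We reduce from the following problem.

**Problem MC.** The input is a graph with $N$ vertices and maximum degree at most 3, and an integer $K$ with $gN\le K\le3N/2$. Distinguish graphs that have a cut with at least $K+gN$ edges from graphs in which every cut has at most $K-gN$ edges.

For some absolute rational constant $g\in(0,1]$, satisfiability reduces to Problem MC in polynomial time, with satisfiable formulas giving the first case. This is the gap form of the inapproximability of maximum cut in graphs of degree 3 [18]. By adding isolated vertices and decreasing $g$, we may assume that $N\ge16$ is a power of 4.

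**Theorem 4.** *There are absolute constants $c_0>0$, $r_0\ge16$ and a polynomial-time construction with the following properties. It assigns dimensions $m,n$ to each Boolean formula $\varphi$. Given also any rationals $r\ge r_0$ and $0<\mu\le1/(16\sqrt\nu)$, it produces a normalized rational triple $d=(A,b,c)$ of these dimensions. Put*

$$\Delta=c_0\min\{r\mu,\ \nu^{-1/4}\sqrt\mu\}.$$

1. *If $\varphi$ is satisfiable, there is $H$ with $\|H\|\le\mu$ such that $(A+H,b,c)$ is normalized, proper, and has an optimal pair of size at most $r$.*
2. *If $\varphi$ is unsatisfiable, no proper triple lies within distance $\Delta$ of $d$.*
3. *There is a polynomial-time test on rational vectors $x$ that accepts every primal optimal solution of every proper triple within distance $\Delta$ of $d$. If $\varphi$ is unsatisfiable, it accepts nothing.*

Statement 1 corrects only the matrix, while statement 2 allows all data to change. The theorem therefore applies to all four values of $t$.

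The construction uses two familiar devices: maximizing the 1-norm over a polytope is hard [19], and the optimality conditions of an inner linear program can encode a discrete choice, as in multilevel programming [20]. The difficulty here is that every coefficient, including every zero, may be corrected. We use two small parameters $\gamma$ and $\delta$. A large cut will give a correction of order $\gamma\delta$, and without one a correction of order $\gamma$ will be necessary.

Let the graph have $M\le3N/2$ edges, and let $D$ be its $M\times N$ incidence matrix for some orientation. Then $\|D\|_2^2\le6$. For $\chi\in\{0,1\}^N$, the number $\|D\chi\|_1$ is the size of the corresponding cut. Put $\omega=N^{-1/2}$ and $\theta=K/N\in[g,3/2]$, and let

$$0<\delta\le\tfrac14,\qquad0<\gamma\le\omega\delta.\tag{6}$$

In particular $\gamma\le1/16$. The variables are $x=(w,w',\lambda,y,y',\xi)\ge0$, with $w,w'\in\mathbb R^N$, $y,y'\in\mathbb R^M$ and scalars $\lambda,\xi$. Define the triple $d_{\gamma,\delta}=(A,b,c)$ by the program

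$$\begin{aligned}
w+w'-\omega\lambda\mathbf 1&=0,\\
y-y'-\gamma Dw&=0,\\
\xi+\delta\omega\,\mathbf 1^{\mathrm T}(y+y')&=-\gamma,\\
\gamma\theta\lambda-\omega\,\mathbf 1^{\mathrm T}(y+y')&\to\max .
\end{aligned}\tag{7}$$

Here $\nu=3(N+M+1)$. Write $u=(f,v,u_0)$ for the dual variables of the three groups of equations, so that $b^{\mathrm T}u=-\gamma u_0$. For a scalar $\sigma$, the blocks of $\hat s=A^{\mathrm T}u-\sigma c$ are

$$\begin{gathered}
\hat s_w=f-\gamma D^{\mathrm T}v,\qquad\hat s_{w'}=f,\qquad\hat s_\lambda=-\omega\mathbf 1^{\mathrm T}f-\sigma\gamma\theta,\\
\hat s_y=\omega(\delta u_0+\sigma)\mathbf 1+v,\qquad\hat s_{y'}=\omega(\delta u_0+\sigma)\mathbf 1-v,\qquad\hat s_\xi=u_0 .
\end{gathered}\tag{8}$$

Below, $a_+$ and $a_-$ denote the positive and negative parts of a vector $a$, both nonnegative.

**Lemma 2.** *If the graph has a cut with at least $K+gN$ edges, there is $H$ with $\|H\|\le8\gamma\delta$ such that $(A+H,b,c)$ has an optimal pair of size at most $4/(g\delta)$.*

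**Proof.** Let $\chi\in\{0,1\}^N$ define the cut. Put $\theta'=\|D\chi\|_1/N\le3/2$ and $\psi=\theta'-\theta\in[g,3/2]$. Take

$$x=\frac1{\delta\psi}\bigl(\omega\chi,\ \omega(\mathbf 1-\chi),\ 1,\ \gamma\omega(D\chi)_+,\ \gamma\omega(D\chi)_-,\ 0\bigr),$$

$$u=\bigl(0,\ -2\omega D\chi,\ \delta^{-1}\bigr),\qquad s=\bigl(0,\ 0,\ 0,\ 2\omega(\mathbf 1-D\chi),\ 2\omega(\mathbf 1+D\chi),\ \delta^{-1}\bigr).$$

The entries of $D\chi$ are $0$ or $\pm1$, so $x,s\ge0$ and $x^{\mathrm T}s=0$. Also $c^{\mathrm T}x=-\gamma/\delta=b^{\mathrm T}u$. Thus Lemma 1 applies.

Only the last equation of (7) is violated, and

$$\|q\|=\gamma(\theta'+\psi)/\psi\le3\gamma/\psi\le3\gamma\delta\|x\|.$$

By (8) with $\sigma=1$, the only nonzero blocks of $p$ are $p_w=-2\gamma\omega D^{\mathrm T}D\chi$ and $p_\lambda=\gamma\theta$. The entries of $D^{\mathrm T}D\chi$ lie in $[-3,3]$, so $\|p\|\le7\gamma\le7\gamma\delta\|u\|$. Now (2) gives $\|H\|\le\sqrt{58}\,\gamma\delta$.

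Finally, $\|x\|^2\le3(g\delta)^{-2}$ and $\|u\|^2\le\delta^{-2}+6$, which gives the bound on the size. ∎

**Lemma 3.** *Let $\eta=g\gamma/100$. Let $x$ be a primal optimal solution of a proper triple within distance $\eta$ of $d_{\gamma,\delta}$. Then some level set $\{i:w_i>a\}$ of its block $w$ defines a cut with more than $K-gN$ edges.*

**Proof.** Let $(\tilde A,\tilde b,\tilde c)$ be the triple, $u$ a dual optimal solution and $s$ its slack. Multiply $x$ by $\tau=(1+\|x\|^2)^{-1/2}$, multiply $u$ and $s$ by $\sigma=(1+\|u\|^2)^{-1/2}$, and keep the same letters. This does not change the family of level sets of $w$. We now have

$$\|x\|^2+\tau^2=\|u\|^2+\sigma^2=1,\qquad\|Ax-\tau b\|\le\eta,\qquad\|\hat s-s\|\le\eta.\tag{9}$$

Moreover $x,s\ge0$, $x^{\mathrm T}s=0$, and the numbers $\tilde c^{\mathrm T}x$ and $\tilde b^{\mathrm T}u$ have the same sign. In particular $\|\hat s_-\|\le\eta$.

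*Step 1: the coordinate $u_0$ dominates.* The block $\hat s_{w'}=f$ gives $\omega\|f_-\|_1\le\|f_-\|\le\eta$. Together with $\hat s_\lambda\ge-\eta$, this yields

$$\omega\|f_+\|_1+\sigma\gamma\theta\le2\eta .$$

Since $\theta\ge g$ and $\gamma\le\omega$, we obtain $\sigma\le0.02$ and $\|f\|\le3\eta/\omega\le0.03$.

By (8), $|v_j|=\omega(\delta u_0+\sigma)-\min\{\hat s_{y,j},\hat s_{y',j}\}$ for every edge $j$. Hence

$$\|v\|\le\sqrt{3/2}\,(\delta+\sigma)+\eta\le0.35 .$$

Now (9) gives $u_0^2>0.81$. Since $u_0=\hat s_\xi\ge-\eta$, we conclude that $u_0>0.9$.

*Step 2: the optimal value is negative.* We have $\tilde b^{\mathrm T}u\le-\gamma u_0+\eta<0$. Therefore $\tilde c^{\mathrm T}x<0$, and

$$\gamma\theta\lambda-\omega\mathbf 1^{\mathrm T}(y+y')=c^{\mathrm T}x<\eta.\tag{10}$$

*Step 3: $y$ and $y'$ have disjoint supports.* By (6), (8) and (9), for every $j$,

$$s_{y,j}+s_{y',j}\ge1.8\,\omega\delta-2\eta>0 .$$

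Complementarity gives $y_jy'_j=0$. Thus $\mathbf 1^{\mathrm T}(y+y')=\|y-y'\|_1$ and $\|(y,y')\|=\|y-y'\|$.

*Step 4: $\lambda\ge1/2$.* Applying (9) to the three groups of equations in (7) gives

$$\|(w,w')\|\le\|w+w'\|\le\lambda+\eta,\qquad\|(y,y')\|\le\sqrt6\,\gamma+\eta\le0.16,\qquad\xi+\gamma\tau\le\eta .$$

So $\xi,\tau\le0.01$, and $1=\|x\|^2+\tau^2\le2(\lambda+\eta)^2+0.03$. This implies $\lambda\ge1/2$.

*Step 5: the cut.* Define $\chi\in[0,1]^N$ by $\chi_i=\min\{1,\ w_i/(\omega\lambda)\}$. Since

$$0\le w-\omega\lambda\chi\le(w+w'-\omega\lambda\mathbf 1)_+,$$

we have $\|w-\omega\lambda\chi\|\le\eta$. As the degrees are at most 3, $\|D(w-\omega\lambda\chi)\|_1\le3\sqrt N\eta$. Therefore

$$\omega\|y-y'\|_1\le\gamma\omega\|Dw\|_1+\omega\sqrt M\eta\le\gamma\lambda\frac{\|D\chi\|_1}N+2\eta .$$

Substitution in (10) gives

$$\frac{\|D\chi\|_1}N>\theta-\frac{3\eta}{\gamma\lambda}\ge\theta-0.06\,g .$$

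The number $\|D\chi\|_1$ is the average, over $a\in(0,1)$, of the size of the cut defined by $\{i:\chi_i>a\}$. Each of these sets is a level set of $w$. One of them therefore cuts more than $K-gN$ edges. ∎

**Proof of Theorem 4.** Transform $\varphi$ into an instance of Problem MC. Put $r_0=16/g$ and $c_0=g^2/6400$. Let $\delta$ be the least integer power of 2 that is at least

$$\max\{4/(gr),\ \sqrt{\mu/\omega}\},$$

and let $\gamma=\mu/(2\delta)$. The displayed maximum is at most $1/4$, and $\mu\le\omega\delta^2$, so (6) holds. Also

$$\gamma\ge\tfrac14\min\{gr\mu/4,\ \sqrt{\omega\mu}\}\ge\frac g{16}\min\{r\mu,\ \nu^{-1/4}\sqrt\mu\}.\tag{11}$$

Output $d=d_{\gamma,\delta}/4$. This division preserves optimal pairs and divides corrections by 4.

The three row blocks of (7) have squared spectral norms at most $3$, $2+6\gamma^2$ and $1+3\delta^2$. Hence the matrix of (7) has spectral norm at most $2.5$, and at most 3 after the correction of Lemma 2. Its vectors $b,c$ have norm at most 2. So both triples are normalized after division by 4.

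Statement 1 follows from Lemma 2, since $8\gamma\delta/4=\mu$ and $4/(g\delta)\le r$.

By (11), $\eta/4\ge\Delta$. The test in statement 3 checks whether some level set of $w$ cuts more than $K-gN$ edges. Statements 2 and 3 now follow from Lemma 3. ∎

**Remark 2.** Program (7) is infeasible because of its last equation. Its dual is infeasible as well: by (8) with $\sigma=1$, the inequalities $\hat s_{w'}\ge0$ and $\hat s_\lambda\ge0$ are incompatible.

Yet each can be repaired by an arbitrarily small change of one entry. Let $\zeta>0$. Adding $-\zeta\lambda$ to the left side of the last equation makes the primal feasible, with $\lambda=\gamma/\zeta$, $w'=\omega\lambda\mathbf 1$ and all other variables zero. Adding $\zeta\lambda$ makes the dual feasible, with $u=(0,0,\gamma\theta/\zeta)$. The difficulty lies entirely in requiring one correction to serve both programs.

## 6 Consequences for minimal correction, regularization and inexact data

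**Corollary 1.** *Suppose $\mathrm P\ne\mathrm{NP}$, and fix $t\in\{0,1\}^2$.*

1. *For no $a>1/2$ and no polynomial $Q$ can Problem $C_\mu(t)$ be solved in polynomial time with a correction of norm at most $Q(\nu)\mu^a$.*
2. *For no $\varepsilon\in(0,1)$ can $\rho_t(d)$ be approximated in polynomial time within the factor $2^{L^{1-\varepsilon}}$, where $L$ is the bit length of $d$.*
3. *For no fixed rational $r\ge r_0$ can Problem $R_\mu$ be solved in polynomial time with a correction of norm at most $c_0r\mu$, even if the returned pair may have any size.*

**Proof.** We use Theorem 4. We may assume that $\nu$ exceeds any fixed constant, since otherwise the maximum cut can be found by enumeration. Each supposed algorithm is stopped at its polynomial time bound. In parts 1 and 3, its output is checked by computing the norm of the correction and testing both corrected programs for feasibility.

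For part 1, take $\mu=2^{-\nu}$ and $r=2^\nu$, and run the algorithm with tolerance $2\mu$. For large $\nu$ we have $Q(\nu)(2\mu)^a<\Delta$. So the algorithm returns a valid correction exactly when $\varphi$ is satisfiable.

For part 2, take $l=\nu^{\lceil4/\varepsilon\rceil}$, $\mu=2^{-l}$ and $r=2^l$. Then $L=O(\nu^2l)$, so $L^{1-\varepsilon}=o(l)$. The two cases of Theorem 4 differ by the factor $\Delta/\mu=c_0\nu^{-1/4}2^{l/2}$, and the approximation distinguishes them.

For part 3, take $\mu=r^{-2}\nu^{-1}$. Then $\Delta=c_0r\mu$, and we argue as in part 1. ∎

By part 3, in Tikhonov's regularization problem it is hard even to find a feasible point after the error bounds have been enlarged by a small constant multiple of the solution size.

The errors considered so far were arbitrary. The same exponent governs two standard kinds of error.

**Problem $B(a,Q)$.** An unknown real triple $d_0$ is normalized and proper. An algorithm receives an integer $l$ and an observation of $d_0$. In time polynomial in $\nu$ and $l$, it must return a vector $x$ that is primal optimal for some proper triple within distance $Q(\nu)2^{-al}$ of $d_0$. It need not return that triple or a dual solution.

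**Corollary 2.** *Let $a>1/2$ and let $Q$ be a polynomial.*

1. *Let the observation be $d_0$ with each entry rounded to the nearest multiple of $2^{-l}$. If a deterministic algorithm solves Problem $B(a,Q)$, then $\mathrm P=\mathrm{NP}$.*
2. *Let independent Gaussian errors with mean zero and standard deviation $2^{-l}$ be added to the entries before rounding. If a randomized algorithm solves Problem $B(a,Q)$ with probability at least $1/2$ for every $d_0$, then $\mathrm{NP}=\mathrm{RP}$.*

**Proof.** Apply Theorem 4 with $l=\nu$, $\mu=2^{-l-2}$ and $r=2^l$, again for large $\nu$. If $\varphi$ is satisfiable, let $d_0$ be the proper triple from statement 1, so that $\|d_0-d\|\le\mu$. Since $\mu+Q(\nu)2^{-al}<\Delta$, every correct answer for $d_0$ passes the test of statement 3. If $\varphi$ is unsatisfiable, nothing passes. It remains to simulate an observation of $d_0$ from $d$.

For part 1, all entries of $d$ are integer multiples of $\gamma\omega^2/4$. This number is a power of 2, and by (11) it exceeds $2^{-l}$ for large $\nu$. Since $\mu<2^{-l-1}$, the triple $d_0$ rounds exactly to $d$.

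For part 2, add the Gaussian errors to $d$ and round. By Pinsker's inequality, the Gaussian distributions centred at $d$ and $d_0$ have total variation distance at most $2^{l-1}\|d-d_0\|\le1/8$. Rounding does not increase this distance. The rounded distribution can be sampled in polynomial time within total variation distance $1/8$. A satisfiable formula is therefore accepted with probability at least $1/4$, and an unsatisfiable one never is. ∎

The requirement to return a solution is essential in Corollary 2. A solver that may report infeasibility of the observed data can simply solve those data exactly. The corollary concerns the setting of matrix correction and regularization, where the underlying model is known to be solvable.
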